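# CLEAN-ANCHOR CONVERGENCE: ANALYZING EM WITH AUXILIARY CORRUPTION VIA ONE SCALAR INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main convergence theorem for EMAC-Diffusion: under auxiliary alignment, each exact EM iteration multiplies the KL error by at most $1-\rho$, where $\rho$ is the clean-pair probability. The proof takes the expectation of one inequality between real numbers. It needs only Bayes' rule and $\log t\le t-1$, and involves no divergence other than the one being bounded. Rescaling the same inequality gives the exact worst-case error after any number of iterations. An appendix proves the paper's other theorems.

## 1 INTRODUCTION

Expectation-maximization (EM) can train a generative model on its own reconstructions of corrupted data. EMAC-Diffusion (Anonymous, 2026; henceforth EMAC) handles an unknown corruption by applying a second, known channel and mixing clean samples into every M-step. Its main guarantee, EMAC Theorem 4, is geometric convergence to the clean distribution, even when the channel is not identifiable. The existing proof tracks errors in the observations, the posteriors and the reconstructions, although none of these appears in the conclusion. This raises a question: **can the contraction be read directly from the update rule?**

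Three lines of earlier work are relevant: (a) entropy analyses of the iteration without clean samples (Cover, 1984; Csiszár & Tusnády, 1984; Chae et al., 2017), (b) versions that mix a fixed distribution into each update (Byrne, 1993; Lu et al., 2025), and (c) geometric rates due to labeled or fresh data in other models (Sula & Zheng, 2022; Hardt, 2026). This note adds the following.

**Method.** We bound the one-step change in log-likelihood ratio pointwise, by an expression whose mean is immediate from the update.

**Theory.**

- We prove EMAC Theorem 4 at full strength, for arbitrary channels (Theorem 1).
- We sharpen it to a bound that is attained for every $\rho$, iteration count and initial error (Theorem 2).
- We prove EMAC Theorems 1–3 in Appendix A. The main argument does not use this appendix.

## 2 PRELIMINARIES

### 2.1 Problem Setup

We work in EMAC's population setting, on standard Borel spaces. Let $P_X$ be the clean distribution, $P_Y$ the corrupted distribution, and $\widehat{\mathbf Q}$ the auxiliary channel. The channel may be any Markov kernel, including a deterministic one. *Alignment* is the assumption

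$$\widehat{\mathbf Q}_\#P_Y=\widehat{\mathbf Q}_\#P_X=:P_Z.$$

At iteration $k$, the training distribution is $P_X^k$, and $P_Z^k:=\widehat{\mathbf Q}_\#P_X^k$. The fitted conditional is the posterior given by Bayes' rule:

$$P^k_{X|Z}(dx\mid z)\,P_Z^k(dz)=P_X^k(dx)\,\widehat{\mathbf Q}(dz\mid x). \tag{1}$$

For $0<\rho\le1$, the next training distribution is

$$P_X^{k+1}=\rho P_X+(1-\rho)R_X^k,\qquad R_X^k:=\int P^k_{X|Z}(\cdot\mid z)\,P_Z(dz). \tag{2}$$

This requires $P_Z\ll P_Z^k$. As in EMAC, we assume it for $k=0$. It holds afterwards because $P_Z^k\ge\rho P_Z$. The error to be bounded is

$$\mathcal E_k:=D_{\rm KL}(P_X\|P_X^k).$$

Write $p,p_k$ for densities of $P_X,P_X^k$ with respect to a common dominating measure, and $q,q_k$ likewise for $P_Z,P_Z^k$. Multiply (1) by $q(z)/q_k(z)$, taken to be zero where $q_k=0$, and integrate out $z$. Then (2) becomes

$$p_{k+1}(x)=\rho\,p(x)+(1-\rho)\,p_k(x)\int\frac{q(z)}{q_k(z)}\,\widehat{\mathbf Q}(dz\mid x). \tag{3}$$

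### 2.2 Expectation-Maximization Analyses

For $\rho=0$, (3) is the iteration of Richardson (1972) and Lucy (1974). It is also the exact form of DiffEM, whose geometric rate assumes identifiability (Hosseintabar et al., 2025). The mixed update appears in Byrne (1993) and Lu et al. (2025).

EMAC's proof rests on its Lemma 4,

$$D_{\rm KL}(P_X\|R_X^k)\le\mathcal E_k-D_{\rm KL}(P_Z\|P_Z^k), \tag{4}$$

which it derives from the KL chain rule and a marginalization lemma. Inequality (4) is classical. The shortest derivation we know is that of Chae et al. (2017, Section 3), who apply Jensen's inequality to the integral in (3). Their argument is the closest precedent for ours, and we follow them in starting from the multiplicative form of the update. We do not use (4).

## 3 MOTIVATION: AVOIDING INTERMEDIATE DIVERGENCES

A proof through (4) treats reconstruction and mixing separately. After establishing (4), it must discard the observation error and then pass from $R_X^k$ to the mixture.

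| Proof | Intermediate KL divergences | Facts used besides Bayes' rule |
|---|---|---|
| EMAC | observation, posterior, reconstruction | chain rule, contraction under marginalization, convexity and nonnegativity of KL |
| EMAC, with (4) proved as in Chae et al. | observation, reconstruction | Jensen's inequality over the channel, convexity and nonnegativity of KL |
| Section 4 | none | $\log t\le t-1$ |

The separation is unnecessary. Dividing (3) by its left side gives a random variable of mean one that already accounts for both reconstruction and mixing. To use it, we replace logarithms by their tangent line at $1$, the familiar device behind Gibbs' inequality.

## 4 CONVERGENCE UNDER AUXILIARY ALIGNMENT

### 4.1 The Contraction

**Lemma 1** (Scalar inequality). *For $\theta\in[0,1]$ and $u,v,w>0$,*

$$(1-\theta)\log u-\log v\;\le\;\left[\frac{\theta+(1-\theta)u/w}{v}-1\right]+(1-\theta)(w-1).$$

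*Proof.* The left side equals $\theta\log\frac1v+(1-\theta)\log\frac{u}{vw}+(1-\theta)\log w$. Apply $\log t\le t-1$ to each term. □

**Theorem 1** (Clean-anchor convergence; EMAC Theorem 4). *Under alignment, for every $K\ge1$,*

$$D_{\rm KL}(P_X\|P_X^K)\le(1-\rho)^K\,D_{\rm KL}(P_X\|P_X^0).$$

*Proof.* The cases $\rho=1$ and $\mathcal E_0=\infty$ are immediate. By induction, it suffices to show that $\mathcal E_{k+1}\le(1-\rho)\mathcal E_k$ whenever $\mathcal E_k<\infty$.

Draw $X\sim P_X$ and $Z\sim\widehat{\mathbf Q}(\cdot\mid X)$, so that $Z\sim P_Z$. The ratios

$$U=\frac{p_k(X)}{p(X)},\qquad V=\frac{p_{k+1}(X)}{p(X)},\qquad W=\frac{q_k(Z)}{q(Z)}$$

are almost surely positive and finite. Equation (3) says that $V=\mathbb E[\rho+(1-\rho)U/W\mid X]$. Thus

$$\mathbb E\left[\frac{\rho+(1-\rho)U/W}{V}\right]=1,\qquad\text{and}\qquad \mathbb E[W]=P_Z^k(q>0)\le1. \tag{5}$$

Take expectations in Lemma 1 with $(\theta,u,v,w)=(\rho,U,V,W)$. The left side has mean $\mathcal E_{k+1}-(1-\rho)\mathcal E_k$. By (5), the right side has mean at most zero. □

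Uniqueness of the fixed point follows as it does in EMAC.

**Corollary 1** (Unique fixed conditional; EMAC Corollary 1). *Under alignment, the posterior of $P_X$ is the only conditional fixed by the exact iteration, up to $P_Z$-null sets.*

*Proof.* Averaging this posterior over $P_Z$ returns $P_X$, so it is fixed. Conversely, any fixed conditional is the posterior of its own training mixture $\widetilde P_X$, which is therefore fixed by (2). Since $\widetilde P_X\ge\rho P_X$, the error $\mathcal E=D_{\rm KL}(P_X\|\widetilde P_X)$ is finite. Theorem 1 gives $\mathcal E\le(1-\rho)\mathcal E$, so $\widetilde P_X=P_X$. □

### 4.2 The Exact Worst Case

A different choice of parameters in Lemma 1 gives the optimal bound.

**Theorem 2** (Sharp rate). *Under alignment, for every $K\ge1$ and $\mathcal E_0\in[0,\infty]$,*

$$1-e^{-\mathcal E_K}\le(1-\rho)^K\big(1-e^{-\mathcal E_0}\big). \tag{6}$$

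*For every $\rho$ and $\mathcal E_0$, some instance attains equality for all $K$.*

*Proof.* Put $s=e^{-\mathcal E_k}$ and $c=\rho+(1-\rho)s$. We claim that $\mathcal E_{k+1}\le-\log c$. If $s=0$, this follows from $P_X^{k+1}\ge\rho P_X$. Otherwise, apply Lemma 1 with

$$(\theta,u,v,w)=(\rho/c,\;U/s,\;V/c,\;W).$$

Since $1-\theta=(1-\rho)s/c$, the fraction on the right is again the one in (5). The right side therefore has mean at most zero. Since $\mathbb E\log(U/s)=0$, the left side has mean $\mathcal E_{k+1}+\log c$, which proves the claim. Hence $1-e^{-\mathcal E_{k+1}}\le(1-\rho)(1-s)$, and (6) follows by induction.

For equality, take the space $\{0,1\}$, $P_X=\delta_0$, $P_X^0(\{0\})=e^{-\mathcal E_0}$, and a constant channel. Then $R_X^k=P_X^k$, so each step multiplies $1-e^{-\mathcal E_k}=P_X^k(\{1\})$ by exactly $1-\rho$. □

## 5 DISCUSSION

Alignment has a single role in the proof. The density $q$ in the update is also the density of an auxiliary-corrupted clean sample, and this gives $\mathbb E[W]\le1$.

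Theorem 2 yields $\mathcal E_K\le-\log\big(1-(1-\rho)^K\big)$ for every admissible initialization, including those with $\mathcal E_0=\infty$. We are not aware of an earlier statement of (6). Both proofs treat one step at a time, so they also cover the schedule $\rho_k\in(0,1]$ in EMAC's Algorithm 1, with $\prod_{k<K}(1-\rho_k)$ in place of $(1-\rho)^K$. Like the original theorem, these results concern exact population updates and do not address finite samples or imperfect training.

## A FURTHER THEORY

### A.1 Noise Lower Bounds

Let $P,Q$ be distributions on $\mathbb R^d$ with finite second moments and means $\mu_P\ne\mu_Q$. Set $\Delta=\|\mu_P-\mu_Q\|_2$ and $u=(\mu_P-\mu_Q)/\Delta$. Let $v_P,v_Q$ be the variances along $u$, and put $M_2=v_P+v_Q+\Delta^2/2$. Write $P_\sigma,Q_\sigma$ for the convolutions with $\mathcal N(0,\sigma^2I)$.

**Theorem 3** (Mean-discrepancy bounds; EMAC Theorems 1 and 2). *For every $\sigma>0$,*

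$$\varepsilon:=d_{\rm TV}(P_\sigma,Q_\sigma)\ge\max\left\{\frac{\Delta^2}{2M_2+4\sigma^2},\;\frac{\Delta}{\sigma\sqrt{2\pi}}-\frac{M_2}{2\sigma^2\sqrt{2\pi e}}\right\}.$$

*Consequently, $\varepsilon\le\delta$ forces $\sigma^2\ge[\Delta^2/(4\delta)-M_2/2]_+$. For fixed $P,Q$, it also forces $\sigma=\Omega(\Delta/\delta)$ as $\delta\to0$.*

*Proof.* Couple $X'\sim P_\sigma$ and $Y'\sim Q_\sigma$ so that $\Pr(X'\ne Y')=\varepsilon$, by placing their common mass on the diagonal. The variable $D=\langle u,X'-Y'\rangle$ has mean $\Delta$ and variance at most $2(v_P+\sigma^2)+2(v_Q+\sigma^2)$. By Cauchy–Schwarz,

$$\Delta^2\le\Pr(D\ne0)\,\mathbb E[D^2]\le\varepsilon\,(2M_2+4\sigma^2).$$

For the second bound, let $\ell(x)=\langle u,x-(\mu_P+\mu_Q)/2\rangle$, and let $\Phi$ be the standard normal distribution function. Comparing the masses of the half-space $\{\ell>0\}$ gives

$$\varepsilon\ge\mathbb E_P\,\Phi(\ell/\sigma)-\mathbb E_Q\,\Phi(\ell/\sigma).$$

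Since $\sup|\Phi''|=1/\sqrt{2\pi e}$, we have $\big|\Phi(t)-\tfrac12-t/\sqrt{2\pi}\big|\le t^2/(2\sqrt{2\pi e})$. Now substitute $\mathbb E_P\ell-\mathbb E_Q\ell=\Delta$ and $\mathbb E_P\ell^2+\mathbb E_Q\ell^2=M_2$.

Rearranging the first bound gives the condition on $\sigma^2$. In particular, $\sigma\to\infty$ as $\delta\to0$, and the second bound then gives $\delta\ge(1-o(1))\Delta/(\sigma\sqrt{2\pi})$. □

The term subtracted in the second bound is half of EMAC's. The first bound also follows from Nishiyama (2022, Proposition 1), and the coupling and second-moment argument used here are standard.

### A.2 Likelihood Convergence without Alignment

Put $\nu=\widehat{\mathbf Q}_\#P_Y$ and $\mu_Z=\widehat{\mathbf Q}_\#\mu$. The update (2), denoted $T$, now averages posteriors over $\nu$. The objective is

$$\mathcal F(\mu)=\rho D_{\rm KL}(P_X\|\mu)+(1-\rho)D_{\rm KL}(\nu\|\mu_Z).$$

For $\rho=1$ it is minimized after one step, so assume $0<\rho<1$. When $P_X\ll\mu$ and $\nu\ll\mu_Z$, fix finite versions $a_\mu=dP_X/d\mu$ and $r_\mu=d\nu/d\mu_Z$. As in (3),

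$$T\mu=m_\mu\,\mu,\qquad m_\mu(x)=\rho\,a_\mu(x)+(1-\rho)\int r_\mu(z)\,\widehat{\mathbf Q}(dz\mid x).$$

The next lemma is a form of the classical inequalities of Cover (1984) and Csiszár & Tusnády (1984). See also Aubin-Frankowski et al. (2022) for the rate when $\rho=0$. Besides the rate, the lemma supplies two facts that EMAC uses without proof: EM decreases $\mathcal F$, and minimizers are fixed points.

**Lemma 2** (Comparison). *If $\mathcal F(\Pi)<\infty$ and $T\Pi\ll\mu$, then $m_\mu$ is defined, $m_\mu>0$ holds $T\Pi$-almost everywhere, and*

$$\mathcal F(\mu)-\mathcal F(\Pi)\le\int\log\frac{m_\mu}{m_\Pi}\,d(T\Pi).$$

*Proof.* Let $J(dx,dz)=r_\Pi(z)\Pi(dx)\widehat{\mathbf Q}(dz\mid x)$. Its second marginal is $\nu$, and its first marginal $R$ satisfies $T\Pi=\rho P_X+(1-\rho)R$. Thus $P_X,R\ll\mu$. If $\mu_Z(A)=0$, then $B=\{x:\widehat{\mathbf Q}(A\mid x)>0\}$ is $\mu$-null, so $\nu(A)\le R(B)=0$. Hence $m_\mu$ is defined.

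With probability $\rho$, draw $X\sim P_X$ and set $L=a_\mu(X)/a_\Pi(X)$. Otherwise, draw $(X,Z)\sim J$ and set $L=r_\mu(Z)/r_\Pi(Z)$. Then $X\sim T\Pi$, $L>0$ almost surely, and $\mathbb E\log L=\mathcal F(\mu)-\mathcal F(\Pi)\in(-\infty,\infty]$. Canceling denominators gives

$$\mathbb E[L\,h(X)]\le\int h\,m_\mu\,d\Pi\qquad\text{for measurable }h\ge0.$$

Taking $h=\mathbf 1\{m_\mu=0\}$ shows that $m_\mu(X)>0$ almost surely. It is finite because $T\Pi\ll\mu$. Taking $h=m_\Pi/m_\mu$ where $0<m_\mu<\infty$, and zero elsewhere, shows that $\Lambda=L\,m_\Pi(X)/m_\mu(X)$ has mean at most one. Now take expectations in $\log L\le\log(m_\mu/m_\Pi)(X)+\Lambda-1$. □

**Theorem 4** (Likelihood rate; EMAC Theorem 3). *Let $P_X^\star$ minimize $\mathcal F$, with $\mathcal F(P_X^\star)$ and $D_{\rm KL}(P_X^\star\|P_X^0)$ finite. For every $K\ge1$,*

$$\mathcal F(P_X^K)-\mathcal F(P_X^\star)\le\frac{D_{\rm KL}(P_X^\star\|P_X^0)}{K+1}.$$

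*Proof.* Lemma 2 with $\mu=T\Pi$, together with $\log m_\mu\le m_\mu-1$ and $\int m_\mu\,d\mu=1$, gives

$$\mathcal F(T\Pi)\le\mathcal F(\Pi)-D_{\rm KL}(T\Pi\|\Pi).$$

So $\mathcal F$ is nonincreasing along the iterates, and $TP_X^\star=P_X^\star$.

Put $D_k=D_{\rm KL}(P_X^\star\|P_X^k)$. If $D_k<\infty$, Lemma 2 with $\Pi=P_X^\star$ and $\mu=P_X^k$ gives

$$0\le\mathcal F(P_X^k)-\mathcal F(P_X^\star)\le\int\log m_{P_X^k}\,dP_X^\star=D_k-D_{k+1}.$$

By induction, every $D_k$ is finite. Sum over $k=0,\dots,K$ and use the monotonicity of $\mathcal F(P_X^k)$. □
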